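# Provably High-Order Expressive Power on Dynamic Graphs without Enumerating Node Tuples

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) introduced the $k$-dimensional Dynamic Weisfeiler–Lehman tests ($k$-DWL) and proved that their Global HopeDGN matches 2-DWL. On $n$ nodes, that model sends $n^3$ messages per layer at each query time. We give a deterministic online encoder, **PortDGN**, that matches the stable $k$-DWL test for any fixed $k\ge2$. Its total time over a whole stream of $m$ events is

$$b^{O(k^2)}\big(m+n^{\,k-1/(k-1)}\big)\operatorname{polylog}(n+m),$$

where $b$ is the largest number of nodes with equal features whose first interaction has the same timestamp. For $b=n^{o(1)}$, the power of Global HopeDGN is therefore available in almost linear time. The strictly stronger 3-DWL test needs $n^{5/2+o(1)}$ time in addition to an almost linear cost for the events. At every order, the term in $n$ is polynomially smaller than the number of $k$-tuples.

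## 1 Introduction

Dynamic Graph Neural Networks (DyGNNs) learn from streams of timestamped interactions. Most keep one state per node, which makes them cheap but limits what they can distinguish. Wang et al. (2024) bounded such message-passing models by 1-DWL. Their main result is that Global HopeDGN, which keeps one state per node pair, attains 2-DWL when its component functions are injective.

Two problems remain. First, the global model is so expensive that its authors implement a local variant, which their equivalence theorem does not cover. Second, they ask for models beyond 2-DWL. The direct extension to $k$-tuples needs $n^k$ states and $n^{k+1}$ messages per layer.

We address both problems by using the fact that nodes with different arrival times are already distinguished. The remaining ambiguity lies inside groups of at most $b$ nodes, although it can be correlated between many groups. We store each shared component of these groups once. High-order correlations between the components then form sparse tables.

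| Method | Power | Cost |
|---|---|---|
| Global HopeDGN | 2-DWL | $n^3$ messages per layer, for one time |
| Immerman–Lander refinement | stable $k$-DWL | $O(n^{k+1}\log n)$, for one time |
| PortDGN, $k=2$ | stable 2-DWL | $\tilde O_b(m+n)$, for all times |
| PortDGN, $k=3$ | stable 3-DWL | $\tilde O_b(m+n^{5/2})$, for all times |
| PortDGN, any $k$ | stable $k$-DWL | $\tilde O_b(m+n^{k-1/(k-1)})$, for all times |

Here $\tilde O_b$ hides a factor $b^{O(k^2)}\operatorname{polylog}(n+m)$. Our contributions are as follows.

- We construct a node memory in which each node's state changes only $O(b^2\log n)$ times, however long the stream is.
- We build an encoder on this memory and prove that it equals stable $k$-DWL on every dynamic graph.
- We prove the running times above. For constant $b$ and $k=2$, the bound is optimal up to logarithmic factors, since the input must be read.

## 2 Related Works

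**Expressive power of DyGNNs.** Souza et al. (2022), Gao and Ribeiro (2022), and Wałęga and Rawson (2025) analyze node-level temporal models. The closest work is Wang et al. (2024), whose Propositions 4 and 5 give the equivalence between Global HopeDGN and 2-DWL. Static networks of every order are known (Maron et al., 2019), but they keep a state for each tuple.

**Complexity of WL tests.** To our knowledge, the best published bound for the stable Folklore $k$-WL coloring is $O(n^{k+1}\log n)$ (Immerman and Lander, 1990). Skresanov (2022) gives a randomized algebraic algorithm for $k=2$. Lichter et al. (2019) use chains of matrix algebras to bound the number of rounds.

A static graph with color classes of size at most $b$ is the one-timestamp case of our setting. Classes of size four already defeat every fixed order (Cai et al., 1992). For constant $b$, isomorphism itself is decidable in polynomial time by group theory (Furst et al., 1980). That method computes a different equivalence from $k$-WL.

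**Techniques.** Merging components when table lookups collide is a linear-algebraic analogue of congruence closure (Downey et al., 1980), with union by rank (Tarjan, 1975). The sparsity of our tables is suggested by Schur's lemma. Our enumeration of table entries combines the heavy–light method (Alon et al., 1997) with functional dependencies, as in join algorithms (Abo Khamis et al., 2016).

## 3 Preliminaries

**Dynamic Graph.** A dynamic graph has a set $V$ of $n\ge2$ nodes with features, and $m$ events $(u,v,\tau)$ arriving in time order. The history $A^{<t}_{u,v}$ lists the timestamps before $t$ of the events from $u$ to $v$. An undirected event is listed in both directions. We use a word RAM on which features and timestamps can be compared in constant time.

The *birth time* of a node is the time of its first event. A node is *active* at time $t$ if it was born before $t$. A *cell* is a maximal set of nodes with the same birth time and features, and $b$ is the largest cell size. The number of simultaneous events is unrestricted.

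We add an isolated node $o$ with a fresh feature, which forms its own cell. Let $V_t$ consist of $o$ and the active nodes.

**Dynamic WL tests.** Fix $k\ge2$. For $s=(v_1,\dots,v_k)$, let $r_i(s,w)$ be $s$ with $v_i$ replaced by $w$. We initialize $k$-DWL with the *atomic label* of $s$, which records the features, equalities and mutual histories of its entries. The history terms in the update of Wang et al. are then redundant, and the update becomes

$$c_t^{(j+1)}(s)=\mathrm{HASH}\Big(c_t^{(j)}(s),\ \{\!\!\{\,(c_t^{(j)}(r_i(s,w)))_{i=1}^k : w\in V\}\!\!\}\Big).\tag{1}$$

Two tuples have the same *stable color* if their colors agree for all $j$. The stable partition is the coarsest refinement of the atomic labels that (1) does not split. Shorter tuples are padded by repeating their last entry. Appendix A shows that it suffices to color the tuples over $V_t$.

**Valid tensors.** A rational function on $V_t^r$, with $r\le k$, is *valid* if it is constant on stable color classes. A tensor on a product of cells is extended by zero, and its arguments are called *legs*. Its *level sets* are the 0/1 tensors marking where it takes each value.

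## 4 Methods

Section 4.1 states the main result. Section 4.2 introduces the memory, Section 4.3 defines the encoder, and Section 4.4 bounds its cost. All proofs are in Appendix B.

### 4.1 High-order expressive power at low cost

**Theorem 1.** *For every fixed $k\ge2$, there is a deterministic encoder that processes any dynamic graph online in total time $\tilde O_b(m+n^{k-1/(k-1)})$. After processing the events before $t$, it returns an embedding $h_t(s)$ of any $s\in V^k$ in time $\tilde O_b(1)$, and*

$$h_t(s)=h_t(s')\iff s\text{ and }s'\text{ have the same stable }k\text{-DWL color at time }t.$$

Like the DWL test itself, the encoder compares two graphs by processing them together.

**Corollary 2.** *Within the same bounds, one can decide at any time whether tuples in two dynamic graphs have the same stable $k$-DWL color. This separates all node pairs that Global HopeDGN separates with any weights and depth. For $k\ge3$ it separates strictly more, already with $b=16$.*

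The encoder uses only the following operations on valid tensors.

**Proposition 3.** *Cells have valid indicators, and valid tensors remain valid at later times. Validity is preserved by:*

1. *linear combinations, entrywise products, level sets and permutations of legs;*
2. *the elimination $f(s)=\sum_{w\in X}\prod_{i=1}^k f_i(r_i(s,w))$ over a cell $X$;*
3. *matrix products, and the application of a matrix to one leg of a tensor;*
4. *the contraction of two $k$-leg tensors along $k-1$ legs.*

### 4.2 Shared-Port Memory

**Ports.** A *port* $B$ has a host cell $H_B$, a nonzero rational orthogonal projection $P_B$ on $\mathbb Q^{H_B}$, and a height $\rho_B$. Its *level* is $(\rho_B,-\operatorname{rank}P_B)$, ordered lexicographically. These data never change, but a port may die.

The permanent port $o$ has host $\{o\}$, projection $1$ and height $\infty$. Every other cell $X$ starts with a port $B_X$ that has host $X$, projection $I$ and height $0$.

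**Frames.** The *frame* of a cell $X$ is a list of pairs $(a,B)$, where $B$ is a live port and $a=aP_B\in\mathbb Q^{X\times H_B}$. The columns of these matrices jointly span $\mathbb Q^X$. The rows indexed by $u\in X$ are the memory of node $u$.

The initial list is $(\mathbf 1_X,o),(I,B_X)$, and for the cell $\{o\}$ it is $(1,o)$. Every list is *pruned* when it is created or changed. Pruning sorts the list by decreasing level, with $(\mathbf 1_X,o)$ first, and keeps a matrix only if it enlarges the column span of its predecessors.

Put $\Gamma=\sum_a aa^\top$ and $\tilde a=\Gamma^{-1}a$. Then

$$\sum_a a\tilde a^\top=I.\tag{2}$$

Let $L(X)$ contain all pairs $(a,B)$ and $(\tilde a,B)$. A *component* of a tensor $f$ on $X_1\times\dots\times X_r$ is

$$(a_1^\top\otimes\dots\otimes a_r^\top)f,\qquad (a_i,B_i)\in L(X_i).$$

Its *address* is $(B_1,\dots,B_r)$. By (2), $f$ can be recovered from its components.

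**Merging.** The operation $\mathrm{MERGE}(B,B',g)$ takes distinct live ports and a nonzero matrix $g=P_BgP_{B'}$.

On $H_B\cup H_{B'}$, compute the coherent algebra $\mathcal C$ generated by $P_B$, $P_{B'}$, $g$ and the identity matrices of the two hosts. This is the smallest matrix algebra that contains these and the all-ones matrix and is closed under transposition and level sets. Its basis of disjoint 0/1 matrices is found by Folklore 2-WL on at most $2b$ points.

Let $z_B$ be the orthogonal projection onto the span of $\mathcal C\cdot\operatorname{im}P_B$, and define $z_{B'}$ likewise. Put $z=z_Bz_{B'}$. The *remainder* of $B$ is a new port with projection $(I-z)P_B$ and the same host and height. It is omitted if this projection is zero.

- If the heights differ, the lower port dies. Its *heirs* are its remainder and the higher port.
- If both heights equal $\rho$, both ports die. Whichever of $zP_B$ and $zP_{B'}$ has smaller rank becomes a new port of height $\rho+1$ on its host. The heirs of each dead port are its remainder and this new port.

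Replace every frame entry $(a,B)$ whose port has died by all pairs $(RP_N,N)$, and then prune. Here $N$ ranges over the heirs of $B$, and $R$ ranges over the level sets of $aS$, for all basis matrices $S$ of $\mathcal C$ on $H_B\times H_N$.

**Proposition 4.** *For any sequence of cell arrivals and merges, the number of possible levels is $\Lambda=O(b\log n)$, and the following hold.*

1. *Every frame spans its cell and has at most $b$ entries.*
2. *At most $(n+1)\Lambda$ ports are ever created, and each frame changes at most $b\Lambda$ times.*
3. *The entries of all projections and all matrices in $L(X)$ have $\operatorname{poly}(b,\log n)$ bits.*
4. *All these matrices are valid, provided that each merge receives a valid $g$.*

### 4.3 Dynamic Graph Network with shared ports

**Tables.** PortDGN keeps two kinds of tables, addressed by tuples of ports. They hold tensors on the product of the hosts, and nothing is ever deleted from them.

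- A table $T(B_1,\dots,B_k)$ is empty or holds the class indicators of a partition. Recording a tensor refines the partition by its values.
- A table $D(B_1,\dots,B_r)$, with $r\in\{3,k\}$, holds *diagonal components*. These are components of the tensor $[x_1=\dots=x_r]$ on $X^r$, for a cell $X$. Recording one appends it if it is linearly independent of those present.

We write $\langle T(\cdot)\rangle$ for the span of a table.

**Storing a tensor.** Zero tensors are ignored. Every tensor $\theta$ submitted for storage is fixed, on each leg, by the projection of that leg's port. Before recording $\theta$, we test each leg.

Let $B$ be the port on the tested leg. The *key* consists of the kind and arity of the table, the position of the leg, and the ports on the other legs. Each key has a list of *witness* tensors, initially empty. View $\theta$ and the witnesses as matrices whose columns are indexed by the tested leg.

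1. If $\theta$ enlarges the joint column span of the witnesses, add it as a witness. The leg passes.
2. Otherwise, choose a witness $\eta$ with $\eta^\top\theta\ne0$, and let $Z$ be the host on its tested leg. Choose $(a,B')$ in the frame of $Z$ such that $g=a^\top\eta^\top\theta\ne0$. If $B'=B$, the leg passes. If not, call $\mathrm{MERGE}(B',B,g)$.

Both choices in step 2 exist, because the witnesses span the columns of $\theta$ and the frame spans $\mathbb Q^Z$. After a merge, the tests restart. We abandon $\theta$ if any port in its address is dead, and record it once all legs pass.

**Aggregation.** There are two rules. In both, the index $y_{ij}$ ranges over the host of $B_{ij}$.

A *product pattern* is a $3\times k$ array of ports whose first two rows address nonempty $T$-tables and whose columns address nonempty $D$-tables. For each choice of members $\theta_1,\theta_2,\delta_1,\dots,\delta_k$ of these tables, it outputs

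$$\theta(y_{31},\dots,y_{3k})=\sum_{y_{1j},\,y_{2j}}\ \prod_{i=1}^2\theta_i(y_{i1},\dots,y_{ik})\prod_{j=1}^k\delta_j(y_{1j},y_{2j},y_{3j}).\tag{3}$$

The output is addressed to the $T$-table of the third row.

An *elimination pattern* is an array $(B_{ij})$ with $1\le i\le k$ and $0\le j\le k$. Each column must address a nonempty $D$-table. Each *reduced row*

$$(B_{i1},\dots,B_{i,i-1},B_{i0},B_{i,i+1},\dots,B_{ik})$$

must address a nonempty $T$-table. Write $\hat y_i$ for the corresponding tuple of indices. For each choice of table members, the pattern outputs

$$\theta(y_{11},\dots,y_{kk})=\sum_{y_{ij}:\,i\ne j}\ \prod_{i=1}^k\theta_i(\hat y_i)\prod_{j=0}^k\delta_j(y_{1j},\dots,y_{kj}),\tag{4}$$

addressed to $T(B_{11},\dots,B_{kk})$.

**Update.** Initially, store $1$ in $T(o,\dots,o)$. Call an ordered pair of cells $(X,Z)$ *linked* if $X=Z$ or an event has gone from $X$ to $Z$. For each linked pair, maintain the partition of $X\times Z$ by equality and history.

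At each timestamp, create the new cells and refine the partitions touched by events. Then run the following tasks until none is pending. A task first computes its tensors from the current state and then stores them.

- **Cell task.** When the frame of $X$ is created or changes, store its diagonal components of arities $3$ and $k$.
- **Pair task.** When a pair $(X,Z)$ becomes linked, or its partition or one of its frames changes, store the components of each class indicator of its partition. Each component goes to the $T$-tables on every ordered pair of distinct legs, with port $o$ on the other legs.
- **Pattern task.** When a pattern appears or one of its input tables changes, store all its outputs.

**Embedding.** For cells $X_1,\dots,X_k$, consider the tensors

$$(a_1\otimes\dots\otimes a_k)\theta,\qquad (a_i,B_i)\in L(X_i),\quad\theta\in T(B_1,\dots,B_k).\tag{5}$$

There are at most $(2b^2)^k$ of them. For $s\in X_1\times\dots\times X_k$, the embedding $h_t(s)$ lists the cells of $s$ and the values of these tensors at $s$. Inactive entries of $s$ are first replaced by $o$, and their features and equality pattern are appended.

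All ties can be broken by feature, numerical value and order of creation. The embedding then does not depend on node names.

**Proposition 5.** *Tuples with the same stable $k$-DWL color have the same embedding.*

**Proposition 6.** *Tuples with the same embedding have the same stable $k$-DWL color.*

### 4.4 Implementation Details

**Sparse tables.** Call an address *occupied* if its table is nonempty. Only occupied addresses are kept, in balanced search trees. The tests before recording make each coordinate of an occupied address almost a function of the others.

**Proposition 7.** *Over the whole stream, $\tilde O_b(n)$ addresses of $D$-tables are occupied. For either kind of table, fixing all but one coordinate leaves $\tilde O_b(1)$ occupied addresses.*

**Finding patterns.** Let $\Delta=\lceil n^{1-1/(k-1)}\rceil$. The *tail* of an occupied $D$-address $(B_1,\dots,B_k)$ is $(B_2,\dots,B_k)$. When a new tail appears, put it in a bucket $(p,B_p)$, with $2\le p\le k$, that holds fewer than $\Delta$ tails. If there is none, use the bucket $(2,B_2)$. These buckets let us find the first column of an elimination pattern from one of its entries.

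**Proposition 8.** *Over the whole stream, there are $\tilde O_b(n^{k-1/(k-1)})$ patterns. They can be listed as they appear within the same total time.*

**Computation complexity.** Each cell, linked pair and pattern is processed $\tilde O_b(1)$ times, at cost $\tilde O_b(1)$ each time. Together with Proposition 8, this gives the bound of Theorem 1. Appendix B.7 contains the details.

## 5 Conclusions

PortDGN attains the stable $k$-DWL test at every time of a stream without keeping a state for each tuple. When few indistinguishable nodes are born together, it has the power of Global HopeDGN at almost linear cost. It also exceeds that power at a total cost that is subcubic in $n$.

The result is theoretical. PortDGN is an exact encoder without trained weights, on top of which a predictor can be learned, and we report no experiments. Its expressive power holds for every $b$, but we claim a speedup only when $b$ is at most a sufficiently small power of $n$. Natural next questions are whether the dependence on $b$ can be reduced and whether the exponent of $n$ can be lowered to $k-1$.

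## Appendix A. An introduction of the bijective pebble game

The game uses $k+1$ pairs of pebbles on two graphs. In each round, Spoiler lifts a pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. Spoiler wins if no bijection exists or the pebbled tuples have different atomic labels.

Two tuples of length at most $k$ have the same stable color under (1) exactly when Duplicator can play forever from them (Cai et al., 1992; Hella, 1996). We use three consequences.

**(G1)** The color of a tuple determines the colors of its rearranged subtuples, since pebbles can be renamed or ignored.

**(G2)** Two tuples have the same color exactly when:

- their isolated entries occupy the same positions and have the same atomic label;
- the two graphs have the same multiset of features on isolated nodes; and
- the remaining subtuples are equivalent in the game on the active nodes.

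Indeed, Duplicator must map active nodes onto active nodes. Otherwise Spoiler pebbles an offending node and then one of its partners. So a winning strategy restricts to the active parts and to the isolated parts. Conversely, strategies on the two parts combine. This justifies replacing inactive entries by $o$ and working on $V_t$.

**(G3)** Equal colors at time $t'$ imply equal colors at every $t<t'$, since the histories before $t'$ determine those before $t$.

## Appendix B. Proof of Propositions

### B.1 Proof of Proposition 3

One round of (1) determines the birth time of a node, so cells are valid. Persistence in time follows from (G2) and (G3). Item 1 follows from the definition and (G1). Item 2 is the stability of the partition under (1).

By (G1), item 2 has the following general form. Take a product of valid functions involving at most $k+1$ variables in total, and sum over one variable. The result is valid, because each factor containing the summed variable omits another of the $k+1$ variables, and the remaining factors can be taken outside the sum.

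Applying a matrix to one leg uses at most $k+1$ variables, which proves item 3. The contraction

$$\sum_{x_1,\dots,x_{k-1}}f(x_1,\dots,x_{k-1},y)\,f'(x_1,\dots,x_{k-1},y')$$

also uses $k+1$ variables. Summing over the $x_i$ one at a time proves item 4. ∎

### B.2 Proof of Proposition 4

**A single merge.** The image of $z_B$ is the image of the positive semidefinite matrix $\sum_S SP_BS^\top\in\mathcal C$, where $S$ ranges over the basis of $\mathcal C$. Hence $z_B$ is a rational polynomial in this matrix and belongs to $\mathcal C$. Its image is invariant under $\mathcal C$, and $\mathcal C$ is closed under transposition, so $z_B$ is central in $\mathcal C$.

Thus $z$ is a central orthogonal projection, and all new ports carry orthogonal projections. From $z_Bg=g=gz_{B'}$ we get $zg=g$. Therefore $zP_B\ne0$ and $zP_{B'}\ne0$. Remainders have smaller rank than the ports they come from, so **every heir has a strictly higher level than the dead port**.

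Applying $z$ to the images of $z_B$ and $z_{B'}$ gives

$$\operatorname{im}z=\operatorname{span}(\mathcal C\cdot\operatorname{im}zP_B)=\operatorname{span}(\mathcal C\cdot\operatorname{im}zP_{B'}).$$

In both cases of the merge, the image of a dead port therefore lies in the span of the spaces $\mathcal C\cdot\operatorname{im}P_N$ over its heirs $N$. So the columns of a replaced matrix $a$ lie in the column span of the matrices $aSP_N$. Each of these is a linear combination of the replacements $RP_N$. This and pruning prove item 1.

**Levels and ports.** Consider $\sum_B2^{\rho_B}\operatorname{rank}P_B$ over the live ports other than $o$. A new cell $X$ adds $|X|$. A merge does not increase the sum, since $2^{\rho+1}\min(d,d')\le2^\rho(d+d')$. Hence finite heights are at most $\log_2n$, and $\Lambda=O(b\log n)$.

Every port created by a merge is cut from the projection of a dead port, which we call its parent. The children of a port have higher levels and mutually orthogonal subprojections. So the descendants of $B_X$ form at most $\Lambda$ generations, each with at most $|X|$ members. This bounds the number of ports.

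**Frame changes.** For a cell $X$ and a level $\lambda$, let $W_\lambda$ be the column span of its frame entries of level greater than $\lambda$. Pruning preserves each $W_\lambda$, and replacement never shrinks it.

An entry of level $\lambda$ that survives pruning has a column outside $W_\lambda$. When its port dies, that column enters $W_\lambda$. So each frame change increases $\sum_\lambda\dim W_\lambda$, which is at most $b\Lambda$. This proves item 2.

**Bit lengths.** On the support of a basis matrix $S$, the entries of $z$ equal $\operatorname{tr}(zS^\top)/|S|$, where $|S|\le4b^2$ is the support size. Since $z$ is a projection commuting with $S^\top$, this trace is a sum of eigenvalues of an integer matrix. It is an algebraic integer and is rational, so it is an integer.

Hence $z$ has entries of absolute value at most $1$ and denominators at most $4b^2$, whatever the bit length of $g$. Each port projection is a product of at most $\Lambda$ matrices of the form $z$ or $I-z$, restricted to its host. Each frame matrix is a 0/1 matrix times a port projection. Each $\tilde a$ needs one further inversion of size at most $b$. This proves item 3.

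**Validity.** By induction and Proposition 3, all of $\mathcal C$ is valid, and so are the new projections and frame matrices. The inverse $\Gamma^{-1}$ is a polynomial in $\Gamma$, so $\tilde a$ is valid as well. ∎

### B.3 Proof of Proposition 5

We first interpret the two rules. In (4), suppose that $\delta_j$ is a diagonal component of a cell $X_j$, so that

$$\delta_j(y_{1j},\dots,y_{kj})=\sum_{x\in X_j}\prod_{i=1}^k a_{ij}(x,y_{ij}).$$

Let $f_i$ be obtained from $\theta_i$ by applying $a_{i0}$ to leg $i$ and $a_{ij}$ to each leg $j\ne i$. Exchanging sums shows that the output of (4) is

$$(a_{11}^\top\otimes\dots\otimes a_{kk}^\top)f,\qquad f(s)=\sum_{w\in X_0}\prod_{i=1}^k f_i(r_i(s,w)).\tag{6}$$

In the same way, the output of (3) is

$$(a_{31}^\top\otimes\dots\otimes a_{3k}^\top)(f_1\circ f_2),\qquad f_i=(a_{i1}\otimes\dots\otimes a_{ik})\theta_i,\tag{7}$$

where $\circ$ is the entrywise product. In particular, each output is fixed by the projections of its address, as storage requires.

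We now show by induction over the run that every tensor submitted to a $T$-table is valid and that every merge receives a valid matrix. Under the induction hypothesis, all present and past frame matrices are valid by Proposition 4.

Pair tasks submit components of valid relations. Pattern tasks submit (6) or (7). These tensors are valid by Proposition 3, and so are the partitions they induce.

A merge receives $a^\top\eta^\top\theta$, so it remains to show that $\eta^\top\theta$ is valid. For a $T$-table, this is item 4 of Proposition 3. For a $D$-table, take the tested leg to be the last one. Let $\theta$ and $\eta$ come from matrices $a_1,\dots,a_r$ and $a'_1,\dots,a'_r$. Then

$$\eta^\top\theta=(a'_r)^\top\big[(a'_1a_1^\top)\circ\dots\circ(a'_{r-1}a_{r-1}^\top)\big]a_r.$$

This expression uses only matrices, so it is valid even when $r=3$ and $k=2$.

The induction is complete. All tensors (5) are therefore valid, which proves the proposition on $V_t$. Fact (G2) extends it to inactive entries. ∎

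### B.4 Proof of Proposition 6

Consider a moment when no task is pending. The last task of each cell, linked pair and pattern used its current data, since any later change would have scheduled the task again. A tensor whose ports are all live now was never abandoned. So every such tensor produced by these tasks lies in the span of its table.

Let $F(X_1,\dots,X_k)$ be the span of the tensors (5). By (2), we have the following criterion.

> If every component of $f$ lies in the span of the $T$-table at its address, then $f\in F$.

**Atomic labels.** Every frame contains $(\mathbf 1_X,o)$, and $1\in T(o,\dots,o)$. So each space $F$ contains the constants.

Let $R$ be a class indicator of a linked pair $(X_i,X_j)$. By (2),

$$R=\sum_{a,a'}a\,(\tilde a^\top R\,\tilde a')\,a'^\top.$$

The pair task stored the middle factors on legs $i$ and $j$. Applying all-ones columns to the other legs shows that $s\mapsto R(v_i,v_j)$ lies in $F$. Features are constant on cells, and equality and history are constant on unlinked pairs. So $F$ separates atomic labels.

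**Products.** Take two tensors $f_1,f_2$ of the form (5) on the same cells. By (7), each component of $f_1\circ f_2$ is the contraction (3) of two table members with diagonal components of the current frames.

If one of these diagonal components is zero, the contraction is zero. Otherwise, the cell tasks have put them in the spans of their $D$-tables, so the array of ports is a pattern. By multilinearity, the contraction is a linear combination of that pattern's outputs. All its ports are live, so it lies in $\langle T(B_{31},\dots,B_{3k})\rangle$. The criterion gives $f_1\circ f_2\in F$.

**Elimination.** Fix cells $X_0,\dots,X_k$. For each $i$, let $f_i$ have the form (5) on the cells $X_1,\dots,X_k$ with $X_i$ replaced by $X_0$. The same argument, with (6) and (4), gives

$$\Big(s\mapsto\sum_{w\in X_0}\prod_{i=1}^k f_i(r_i(s,w))\Big)\in F(X_1,\dots,X_k).\tag{8}$$

By multilinearity, this holds for all $f_i$ in the respective spaces $F$.

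Each $F(X_1,\dots,X_k)$ is thus a unital algebra of functions on a finite set. It consists of exactly the functions constant on the classes of a partition. Together, these partitions form the partition of $V_t^k$ by embeddings.

This partition refines the atomic labels. Taking the $f_i$ in (8) to be class indicators shows that (1) does not split it. It therefore refines the stable partition. Fact (G2) handles inactive entries. ∎

### B.5 Proof of Proposition 7

A cell has at most $b\Lambda+1$ successive frames, each giving at most $(2b)^r$ diagonal components of arity $r$. This proves the first claim.

Now fix a key of arity $r$. Each witness enlarges a subspace of a space of dimension at most $b^{r-1}$, so the key has at most $b^{r-1}$ witnesses.

A port passes the test for this key only if it is the port on the tested leg of a witness, or occurs at that moment in the frame of that leg's host. At most $b(b\Lambda+1)$ ports ever occur in the frame of one cell. So at most

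$$b^{r-1}\big(1+b(b\Lambda+1)\big)=\tilde O_b(1)$$

ports ever pass. An address becomes occupied only after all its legs pass, which proves the second claim. ∎

### B.6 Proof of Proposition 8

Let $N=\tilde O_b(n)$ bound the number of occupied $D$-addresses. A *completion* chooses the one missing coordinate of an occupied address. By Proposition 7, it has $\tilde O_b(1)$ outcomes.

**Buckets.** At most $N/\Delta$ buckets ever hold $\Delta$ or more tails. Suppose a tail is put in the bucket $(2,B_2)$ when it is already full. Then the buckets of its other $k-2$ ports are also full, and these ports determine the tail. So every bucket has size at most

$$\Delta+(N/\Delta)^{k-2}=\tilde O_b\big(n^{(k-2)/(k-1)}\big).$$

**Product patterns.** Choose the first $k-1$ columns among the occupied $D$-addresses. Complete rows 1 and 2, and then complete the last column. There are $\tilde O_b(n^{k-1})$ choices.

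**Elimination patterns.** For each $p\in\{2,\dots,k\}$, make the following choices.

1. Choose the $k-1$ columns with indices in $\{0,\dots,k\}\setminus\{1,p\}$ among the occupied $D$-addresses.
2. Reduced row $p$ omits column $p$, so its only missing entry is $B_{p1}$. Complete it.
3. Choose the tail of column 1 from the bucket $(p,B_{p1})$. Complete this column to obtain $B_{11}$.
4. For each $i\ne p$, the only missing entry of reduced row $i$ is $B_{ip}$. Complete it.
5. Complete column $p$ to obtain $B_{pp}$.

Every resulting array is a pattern. Conversely, every pattern is obtained by taking $p$ from the bucket that holds the tail of its column 1. The number of partial and complete choices is

$$\tilde O_b\big(n^{k-1}\cdot n^{(k-2)/(k-1)}\big)=\tilde O_b\big(n^{k-1/(k-1)}\big).$$

**Online listing.** Each choice above is made from a list that only grows and is determined by the preceding choices. Keep the tree of partial choices, and register each tree node with the list from which its next choice is made. When a list gains an element, extend the nodes registered with it. When a node is created, extend it by the current elements of its list.

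Each node is created once, using a constant number of dictionary operations. The bounds on list lengths include dead ports and hold for the whole stream, so they bound the total work. ∎

### B.7 Proof of Theorem 1

Correctness follows from Propositions 5 and 6 once the tasks terminate. We bound the total work.

There are $O(n+m)$ linked pairs. Maintaining their partitions costs $\tilde O_b(1)$ per event and per cell, and each partition changes at most $b^2$ times. Each frame changes at most $b\Lambda$ times. Each table changes at most $b^{\max(k,3)}$ times. By Proposition 8, the total number of tasks is

$$\tilde O_b\big(m+n^{k-1/(k-1)}\big).$$

A task produces $b^{O(k^2)}$ tensors using $b^{O(k^2)}$ arithmetic operations. Its inputs are 0/1 tensors, matrices from the sets $L(X)$, and diagonal components. By Proposition 4, all these numbers have $\operatorname{poly}(b,\log n)$ bits. The same therefore holds for outputs, witnesses and the matrices passed to merges. Bit lengths do not accumulate between pattern tasks, because $T$-tables keep only class indicators.

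One pass of the storage tests costs $\tilde O_b(1)$. Each restart is caused by a merge, and each merge kills a port, so there are $\tilde O_b(n)$ restarts in total. With a list of the frames containing each port, a merge costs $\tilde O_b(1)$, plus $\tilde O_b(1)$ for each frame it changes. By Proposition 4, these costs sum to $\tilde O_b(n)$.

Finally, a query evaluates at most $(2b^2)^k$ tensors of the form (5), which takes time $\tilde O_b(1)$. ∎

### B.8 Proof of Corollary 2

By (G2), inactive entries can be compared directly, using counters for the features of inactive nodes. It remains to compare the active parts. This is immediate if either is empty.

Run the encoder on the disjoint union of the two graphs, with one extra hub on each side. The two hubs share a fresh feature, and each interacts with every node on its side at that node's birth time. This adds $O(n)$ events, and cells have size at most $2b$. In a queried tuple, replace inactive entries by the hub of its side.

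Adding the hubs does not affect equivalence of the two active parts, since Duplicator must preserve birth times anyway. A winning strategy between the two sides gives one on the union: play it from the first side to the second, play its inverse from the second to the first, and fix the isolated nodes.

Conversely, consider a winning position on the union in which all pebbles pair nodes of the first side with nodes of the second. Duplicator's bijection must map the first side onto the second. Otherwise Spoiler pebbles an offending node, keeps one earlier pebble, and wins by placing a third pebble on the first hub. So the strategy restricts to the two sides. This proves the first claim.

Proposition 4 of Wang et al. (2024) states that pairs with equal 2-DWL colors, initialized by node features, have equal Global HopeDGN embeddings at the corresponding depth. Atomic labels refine that initialization, and further pebbles only help Spoiler. This proves the second claim.

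For strictness, take the $4\times4$ rook's graph and the Shrikhande graph, with constant features and all events at one timestamp. Then $b=16$. Both graphs are strongly regular with parameters $(16,6,2,2)$, so 2-DWL gives all their adjacent pairs the same color. Only the rook's graph contains a 4-clique, so Spoiler wins with four pebbles. Hence every order $k\ge3$ separates an adjacent pair of one graph from an adjacent pair of the other. ∎
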